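# Minimax Regret of Collision-Free Blind Spectrum Selection with Heterogeneous Applications and Limited Shared Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a fixed number of secondary users who learn to share a larger fixed number of unknown channels. In every slot each user must use one channel and observes only that channel. The users cannot communicate and, with high probability, must never collide. Interchangeable users are known to attain regret about $\sqrt T$ in $T$ slots. We prove that when real-time and best-effort applications coexist, the minimax regret is
$$\max\{T^{3/4},\,T^{4/5}S^{-1/5}\}$$
up to a logarithmic factor, where $S$ is the number of values of a random seed shared in advance. This holds both for prioritized access and for total throughput.

More generally, given two spare channels, we divide all polyhedral allocation rules satisfying a nondegeneracy condition into three explicit classes. Up to logarithms, their regrets are at most $T^{2/3}$, exactly $T^{3/4}$, and exactly the rate above. Ranked users of one application belong to the second class. With only one spare channel and at least four such users, a topological obstruction forces the heterogeneous rate.

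**Keywords:** *Cognitive radio, multi-player bandit, heterogeneous applications, minimax regret, shared randomness.*

## 1. Introduction

A cognitive radio network (CRN) lets secondary users transmit on licensed channels while their owners are idle. A secondary user typically knows little about the channels and can sense only one at a time. Without a controller, the users must learn the spectrum and agree on its division from private observations.

Liu and Zhao [2] and Anandkumar *et al.* [3] gave decentralized policies with logarithmic regret. Gai and Krishnamachari [4] introduced SL(K), which steers the user of rank $K$ to the $K$-th best channel. Chen *et al.* [1] considered two applications that value the same channels differently: real-time users seek availability, and best-effort users seek capacity. They separate the applications by staggering their sensing periods. These guarantees deteriorate when channels are nearly tied.

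Guarantees that are uniform over the channel statistics often rely on signalling through deliberate collisions. Boursier *et al.* [5] obtained regret about $\sqrt T$ in this way for heterogeneous bounded rewards, and Gan [6] recently obtained it for adversarial rewards without collision indicators. Bubeck and Budzinski [7] found that two interchangeable users on three channels need neither communication nor collisions. Bubeck *et al.* [8] extended this to any number of users, with shared randomness and regret $O(\sqrt{T\ln T})$. Liu and Sellke [9] determined the gap-dependent trade-offs in that setting.

These last results suggest that the staggered sensing of [1] might be removed at no cost. We determine what can be achieved without it or any other signalling, and the answer is polynomially worse than $\sqrt T$. Without shared randomness the exponent is $4/5$. About $\frac14\log_2T$ shared bits are necessary and sufficient to lower it to $3/4$, and further bits do not help. For nondegenerate polyhedral rules with two spare channels, we identify the cause. The exponent $3/4$ appears when several users must change channels together. The exponent $4/5$ appears when one of them must also react to a channel that it uses neither before nor after the change.

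Several ingredients come from earlier work. Random decision boundaries, buffer zones and nested partitions are from [7, 8]. A $T^{4/5}$ upper bound appears in [7] as a preliminary strategy that is then improved. Topological lower bounds for this model were introduced in [9]. Our visibility condition is modelled on local observability in partial monitoring [10]. The theory of replicable algorithms uses a related threshold-crossing lower bound [11], samples adaptively near random thresholds [12], and counts shared bits [13]. To our knowledge, the $T^{4/5}$ lower bound, the trade-off with the seed, the classification and the effect of the second spare channel are new.

Section 2 sets up the model. Section 3 gives the main policy and the theorems, Section 4 illustrates them, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. System Model and Problem Formulation

There are $m\ge2$ users and $C>m$ channels. We call $C-m$ the number of *spare channels*. Channel $i$ has an unknown parameter vector $\theta_i$. The full parameter $\theta=(\theta_1,\dots,\theta_C)$ lies in a known closed box $\Theta\subset[0,1]^D$ with nonempty interior.

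In each slot every user chooses one channel. It observes a sample from that channel's law $P_{\theta_i}$ and learns whether it *collided*, meaning that another user chose the same channel. Samples from different channels or slots are independent. We assume that $P_x$ has mean $x$, has uniformly sub-exponential coordinates, and satisfies
$$\mathrm{KL}(P_x,P_y)\le L|x-y|^2. \tag{1}$$

An *assignment* is a vector $a\in\{1,\dots,C\}^m$. It is *safe* if its entries are distinct. Service requirements are expressed by a known loss $\ell(a,\theta)\ge0$. We assume that $\ell$ is Lipschitz in $\theta$ and that every $\theta$ has a safe assignment of zero loss.

The users know their indices, the slot number and the horizon $T$. They have unlimited private randomness, and share a seed $\omega$ taking at most $S$ values. Thus $S=1$ means no shared randomness, and $S=\infty$ means no restriction. A policy is *collision-free* if, for every $\theta$, the probability that any collision occurs is at most $1/T$. The minimax regret is
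$$R^*(T,S)=\inf_{\text{collision-free policies}}\ \sup_{\theta\in\Theta}\ \mathrm E_\theta\sum_{t=1}^T\ell(a(t),\theta).$$
We write
$$\Phi(T,S)=\max\{T^{3/4},\,T^{4/5}S^{-1/5}\}.$$
Throughout, $T$ is sufficiently large. Constants may depend on the model and the loss, but not on $T$, $S$ or $\theta$.

**The two-application network.** As in [1], channel $i$ is idle with probability $\beta_i$, and its SNR $\gamma_i$ is exponential with mean $\sigma_i$. A user observes $(W_i,W_i\gamma_i)$, where $W_i$ is the idle indicator. Put $\mu_i=\beta_i\sigma_i$, $\theta_i=(\beta_i,\mu_i)$ and $\Theta=[0.1,0.9]^{2C}$. The divergence is smooth and nonnegative on this compact range and vanishes on the diagonal, so (1) holds.

Users $1,\dots,M$ are real-time users with utility $u_j(i)=\beta_i$. The other $N=m-M$ are best-effort users with utility $u_j(i)=\mu_i$. Let $U_j(a)=u_j(a_j)$ if user $j$ does not collide, and $U_j(a)=0$ otherwise. We consider two losses:
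$$\ell_{\rm pri}(a,\theta)=\sum_{j=1}^m\Big[\max_{i\notin\{a_1,\dots,a_{j-1}\}}u_j(i)-U_j(a)\Big],$$
$$\ell_{\rm thr}(a,\theta)=\max_b\sum_jU_j(b)-\sum_jU_j(a).$$
In the absence of ties, the *priority loss* $\ell_{\rm pri}$ vanishes exactly at the rank-optimal allocation sought in [1]. The *throughput loss* $\ell_{\rm thr}$ is the usual objective for heterogeneous players [5].

**The blind model.** In this variant, users receive independent samples even on the same channel, and are always told that they did not collide. A policy can be coupled in the two models so that it makes the same choices up to and including the first collision. It is therefore collision-free in one model exactly when it is in the other, and its regrets then differ by $O(1)$. All proofs use the blind model, where the users are independent given the seed.

## 3. Collision-Free Framework for Heterogeneous Applications

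A *walk* is a sequence of safe assignments in which each step changes at most one coordinate. We use two elementary facts.

**(W1)** Safe assignments $a,b$ are joined by a walk of at most $2m$ steps in which only users with $a_j\ne b_j$ move. To see this, send these users to their targets in turn. If a target is occupied, its occupant is one of these users and has not yet been handled. Move it to a free channel first.

**(W2)** If every user takes its coordinate from one of two consecutive assignments of a walk, the result is one of those two assignments.

The *round robin* $\rho_t$ puts user $j$ on channel $1+((j+t)\bmod C)$. By Bernstein's inequality, for $0<e\le1$ there is $n(e)=O(e^{-2}\ln T)$ such that $n(e)$ samples of each channel estimate $\theta$ with error below $e$, except with probability $T^{-2}$. All estimates are empirical means projected onto $\Theta$.

### 3.1. CRN with General Service Requirements

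The first policy rounds estimates to a grid. The seed selects a small range of grid offsets, and the clock sweeps through that range. Users continue exploring only while the parameter might be close to one of the resulting boundaries.

We may assume $S\le T$, since larger values do not change $\Phi$. Set
$$\delta=\max\{T^{-1/2},(ST)^{-2/5}\},\qquad\varepsilon=\sqrt\delta,\qquad H=2m.$$
Let $\omega$ be uniform on $\{0,\dots,S-1\}$. The offset in slot $t$ is $o_t=\varepsilon(\omega+t/T)/S$, which lies in the window $I_\omega=[\varepsilon\omega/S,\varepsilon(\omega+1)/S]$. With $l$ ranging over the $D$ coordinates, define
$$g_t(x)=\min_l\operatorname{dist}(x_l,o_t+\varepsilon\mathbb Z),\qquad\bar g(x)=\min_l\operatorname{dist}(x_l,I_\omega+\varepsilon\mathbb Z).$$
Both functions are 1-Lipschitz, and $g_t\ge\bar g$.

Let $v_t(x)$ have coordinates $\varepsilon\lfloor(x_l-o_t)/\varepsilon\rfloor$. For each grid vector $v$, fix a safe assignment $b(v)$ with zero loss at the point of $\Theta$ nearest to $v$. Fix also a walk $w_{t,v}(0),\dots,w_{t,v}(H)$ from $\rho_t$ to $b(v)$.

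Put $\delta_r=(2H)^{r_*-r}\delta$ for $1\le r\le r_*$, where $r_*$ is as large as possible subject to $\delta_1\le1$. Phase $r\in\{0,\dots,r_*-1\}$ lasts $C\,n(\delta_{r+1}/4)$ slots, and phase $r_*$ takes the remaining time. Play stops at $T$ in any case.

> **Algorithm 1:** policy of user $j$
>
> In phase 0, follow the round robin. In each phase $r=1,\dots,r_*$:
>
> **Step 1.** Unless frozen, let $x_j$ be the estimate from phase $r-1$.
>
> **Step 2.** In slot $t$, set $h_j=\min\{H,\lfloor\bar g(x_j)/\delta_r\rfloor\}$, using $g_t$ in place of $\bar g$ if $r=r_*$. Play coordinate $j$ of $w_{t,v_t(x_j)}(h_j)$.
>
> **Step 3.** If $r<r_*$ and $h_j\ge1$, become frozen permanently.

**Theorem 1.** *Under the assumptions of Section 2, Algorithm 1 is collision-free and has regret $O(\Phi(T,S)\ln T)$ for every $\theta$.*

The proof is in Appendix A.

### 3.2. CRN with Polyhedral Allocation Rules

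Consider finitely many distinct hyperplanes, including those that bound $\Theta$. Write each as $\{f=0\}$, where $f$ is a signed distance. The components of their complement are called *cells*. Suppose that each cell $Q\subset\Theta$ has a safe *label* $a(Q)$ with zero loss on $Q$.

A *wall* is the relatively open common facet of two cells in $\Theta$ with different labels $a$ and $b$. We call the loss *regular* if it has such a labelling and every wall contains a point $\theta^\circ$ with the following properties:

1. Every assignment other than $a$ and $b$ has positive loss at $\theta^\circ$.
2. Near $\theta^\circ$, each of $a,b$ has loss at least $c|f(\theta)|$ on the other's side, for some $c>0$.

The *movers* of a wall are the users with $a_j\ne b_j$. The wall is *joint* if it has at least two movers. It is *visible* if, for every mover $j$, its equation $f$ depends only on the parameters of channels $a_j$ and $b_j$. Otherwise it is *hidden*.

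**Theorem 2.** *Let the loss be regular and $C\ge m+2$. For every $S$:*

*(a) If there is no joint wall, then $R^*(T,S)=O(T^{2/3}\ln^2T)$.*

*(b) If joint walls exist and all of them are visible, then $R^*(T,S)$ is $\Omega(T^{3/4})$ and $O(T^{3/4}\ln T)$.*

*(c) If some joint wall is hidden, then $R^*(T,S)$ is $\Omega(\Phi(T,S))$ and $O(\Phi(T,S)\ln T)$.*

*Deterministic policies attain the upper bounds in (a) and (b). All assertions except the upper bound in (b) also hold for $C=m+1$.*

The upper bound in (c) is Theorem 1. The rest is proved in Appendices B–D. These lower bounds also hold in the blind model for policies that are allowed to collide.

### 3.3. CRN with Real-time and Best-effort Applications

The priority loss is regular. Take the hyperplanes $\beta_i=\beta_{i'}$ and $\mu_i=\mu_{i'}$, together with those bounding $\Theta$. The zero-loss assignments are those obtained by letting the users choose greedily in order. On a wall there is exactly one tie, and it disappears once either tied channel is taken. Hence only the two adjacent labels have zero loss. The first user on which they differ chooses between the tied channels, so its term in $\ell_{\rm pri}$ gives the required linear growth.

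**Corollary 1.** *In the two-application network with $M,N\ge1$ and $C>M+N$, the minimax regret is $\Omega(\Phi(T,S))$ and $O(\Phi(T,S)\ln T)$, for both the priority loss and the throughput loss.*

*Proof.* Theorem 1 gives both upper bounds.

For the priority loss, take an interior parameter whose only tie is $\beta_1=\beta_2$. Let these be the $M$-th and $(M+1)$-th largest availabilities, with $\beta_3$ smaller. Let $\mu_2$ and $\mu_3$ be the largest and second largest capacities. Across this wall, user $M$ moves from channel 1 to channel 2, and user $M+1$ moves from channel 2 to channel 3. The wall is joint. It is hidden because its equation involves channel 1, which user $M+1$ uses on neither side. Theorem 2(c) applies.

The throughput loss need not be regular, since users of the same application can be permuted. Its lower bound is proved in Appendix D. ∎

### 3.4. CRN with a Single Application

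**Corollary 2.** *For $m\ge2$ users of one application, the priority loss and $C\ge m+2$, the minimax regret is $\Omega(T^{3/4})$ and $O(T^{3/4}\ln T)$ for every $S$.*

*Proof.* Each wall is a tie between the $j$-th and $(j+1)$-th best channels, for some $j\le m$. If $j=m$, there is one mover. If $j<m$, users $j$ and $j+1$ exchange the tied channels, so the wall is joint and visible. Apply Theorem 2(b). ∎

The second spare channel is needed here, and hence in Theorem 2(b).

**Theorem 3.** *For $m\ge4$ users of one application, the priority loss and $C=m+1$, the minimax regret is $\Omega(\Phi(T,S))$ and $O(\Phi(T,S)\ln T)$.*

The proof is in Appendix E.

## 4. Numerical Illustration

The table lists the exponents of $T$ that the theorems give for the minimax regret.

| Network | $S=1$ | $S=T^{1/8}$ | $S\ge T^{1/4}$ |
|---|---|---|---|
| Both applications, either loss, $C\ge m+1$ | 0.8 | 0.775 | 0.75 |
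| One application, priority loss, $C\ge m+2$ | 0.75 | 0.75 | 0.75 |
| One application, priority loss, $m\ge4$, $C=m+1$ | 0.8 | 0.775 | 0.75 |

For an informal explanation, take $M=N=1$, $\beta=(0.5+z,\,0.5,\,0.1)$ and $\mu=(0.1,\,0.7,\,0.5)$. The rank-optimal assignment is $(1,2)$ for $z>0$ and $(2,3)$ for $z<0$. The best-effort user can learn $z$ only on channel 1, where every sample costs a constant.

Suppose it takes $n$ such samples, and the switching threshold is spread over an interval of length $\varepsilon$. Sampling, threshold bias and failures to switch together cost about
$$n+T\varepsilon+\frac{T}{\varepsilon\sqrt n},$$
whose minimum has order $T^{4/5}$. With a seed, the full sample is needed only with probability about $1/S$. Replacing the first term by $n/S$, subject to $n\le T$, gives $\Phi(T,S)$.

## 5. Conclusion

We have determined, up to a logarithmic factor and for every seed size, the minimax regret of collision-free learning without communication when real-time and best-effort users share more channels than there are users. For regular losses with two spare channels, the walls of the allocation rule decide whether the rate is at most $T^{2/3}$, equal to $T^{3/4}$, or equal to $\Phi(T,S)$, up to logarithms.

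We have not determined the exact order in Theorem 2(a) or the optimal dependence on $m$ and $C$. For two or three ranked users of one application with one spare channel, our bounds leave a gap when $S$ is small.

## Appendix

In each upper bound, all estimates have their stated accuracy with probability at least $1-1/T$, by a union bound over $O(\ln T)$ estimates. We work on this event and show that no collision occurs on it. Its complement adds $O(1)$ to the regret.

### A. Proof of Theorem 1

The following lemma is a version of the buffer construction in [8].

**Lemma 1.** *Take $k$ successively finer partitions of $\mathbb R^D$ into half-open cubes. Let $e_i(x)$ be the distance from $x$ to the cube boundaries at level $i$. Suppose each $x\in\Theta$ has a walk $w_x(0),\dots,w_x(kH)$, where $w_x(0)$ does not depend on $x$ and the part up to index $iH$ depends only on the level-$i$ cube of $x$. Put*
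$$h(x)=\Big\lfloor\min\Big\{kH,\ \min_{1\le i\le k}\big[(i-1)H+e_i(x)/\delta\big]\Big\}\Big\rfloor.$$
*Suppose every user has $|x_j-\theta|<\delta/2$ and plays its coordinate of $w_{x_j}(h(x_j))$. Then the assignment played is $w_\theta(h)$ for some $h$. Moreover, $h\ge iH$ whenever $e_i(\theta)\ge(kH+1)\delta$.*

*Proof.* The expression inside the floor is $1/\delta$-Lipschitz, so the numbers $h(x_j)$ take at most two consecutive values. If $x_j$ and $\theta$ first lie in different cubes at level $i$, then $e_i(x_j)<\delta/2$, so $h(x_j)\le(i-1)H$. Thus $w_{x_j}(h(x_j))=w_\theta(h(x_j))$ in all cases, and (W2) gives the first claim.

For the second claim, note that $e_l\ge e_i$ for $l\le i$. At each $x_j$, the terms of the inner minimum with $l\le i$ are therefore at least $kH$. The terms with $l>i$ are at least $iH$. ∎

**No collisions.** A user that is not frozen has followed the round robin throughout the previous phase. Hence every estimate formed at the start of phase $r$ has error below $\delta_r/4$.

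Suppose $r<r_*$ is the first phase in which some $h_j\ge1$. All earlier phases use the round robin, and $\bar g(\theta)>3\delta_r/4$. Every estimate used from phase $r$ onward has error below $\delta_r/4$, so $v_t(x_j)=v_t(\theta)$ and all users follow the same walk. In phase $r$ their positions take at most two consecutive values, so (W2) applies. In later phases every user has $\bar g(x_j)>\delta_r/2=H\delta_{r+1}$, so all positions equal $H$.

If there is no such phase, everybody enters phase $r_*$ with error below $\delta/4$. Lemma 1 with $k=1$ then shows that the assignments are safe.

**Regret.** The assignment $b(v_t(\theta))$ has loss $O(\varepsilon)$. By the preceding argument, it is played in phase $r\in[1,r_*)$ unless $\bar g(\theta)<(H+1)\delta_r$. It is played in phase $r_*$ unless $g_t(\theta)<(H+1)\delta$.

The windows $I_\omega$ divide the circle $\mathbb R/\varepsilon\mathbb Z$ into $S$ equal arcs. As $(\omega,t)$ varies, $o_t$ runs through $ST$ equally spaced points of this circle. Consequently, for $s>0$,
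$$\Pr\{\bar g(\theta)<s\}\le2D\Big(\frac1S+\frac s\varepsilon\Big),\qquad\sum_{t=1}^T\Pr\{g_t(\theta)<s\}\le D\Big(\frac{2Ts}{\varepsilon}+1\Big).$$
Phase 0 has length $O(\ln T)$, and phase $r\in[1,r_*)$ has length $O(\delta_r^{-2}\ln T)$. Summing the geometric series bounds the regret by
$$O\Big(T\varepsilon+\frac{T\delta}{\varepsilon}+\Big(\frac1{S\delta^2}+\frac1{\varepsilon\delta}\Big)\ln T\Big).$$
The first two terms equal $T\sqrt\delta=\Phi(T,S)$. The two remaining fractions are at most $T\sqrt\delta$, because $\delta^{5/2}\ge1/(ST)$ and $\delta^2\ge1/T$. ∎

### B. Proof of Theorem 2(a)

Let $\delta=T^{-1/3}$ and $k=\lceil\log_2(1/\delta)\rceil$, and now let $H$ be the number of hyperplanes. First use $C\,n(\delta/2)=O(T^{2/3}\ln T)$ round-robin slots. In each later slot $t$, apply Lemma 1 to the dyadic cubes of side $2^{-i}$, shifted by $(t/T)(1,\dots,1)$. Regard $\Theta$ as the single cube of level 0.

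To construct the walks, choose for every cube $B$ meeting $\Theta$ a cell $Q(B)\subset\Theta$ whose closure meets $B$. Let $B$ have level $i$, and let $B'$ be a child meeting $\Theta$. Choose generic points of $Q(B)$ and $Q(B')$ within distance $2^{-i}$ of $B$. The segment between them crosses the hyperplanes one at a time, each at most once.

Since there is no joint wall, the labels along this segment form a walk, which we pad to $H$ steps. Each label has loss $O(2^{-i})$ on $B\cap\Theta$. Concatenating these walks along the cubes containing $x$ defines $w_x$.

By Lemma 1, the assignment played is safe and has loss
$$O\Big(2^{-k}+\sum_{i=1}^k2^{-i}\,\mathbf 1\{e_i(\theta)<(kH+1)\delta\}\Big).$$
The $i$-th indicator is nonzero only for shifts in $O(2^i)$ intervals of length $O(k\delta)$, hence in $O(2^ik\delta T)$ slots. The total is $O(k^2\delta T)=O(T^{2/3}\ln^2T)$. ∎

### C. Proof of the upper bound in Theorem 2(b)

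The users first learn all of $\theta$ coarsely. Movers then locate joint walls precisely from their ordinary traffic. Near the intersection of two hyperplanes, all users withdraw to a fixed assignment. The second spare channel makes this withdrawal safe.

**The withdrawal map.** Let $X$ be the space of $m$-tuples of probability vectors on the channels with pairwise disjoint supports. This is the complex $\mathrm{Hom}(K_m,K_C)$. Babson and Kozlov [14] proved that it is homotopy equivalent to a wedge of spheres of dimension $C-m$. It is therefore simply connected when $C\ge m+2$.

Let $\Gamma$ be the graph with a vertex for every cell and an edge for every common facet. Identify each edge with $[-1,1]$, with $+1$ on the side where $f>0$. A cell outside $\Theta$ is adjacent to at most one cell inside. Give it that cell's label if there is one, and any safe label otherwise.

Define $\varphi:\Gamma\to X$ by sending vertices to their labels and interpolating linearly along the walks of (W1). On each edge only movers change, and a sole mover moves directly. Since $X$ is simply connected, there is a continuous map
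$$F:\Gamma\times[0,1]\to X,\qquad F(\cdot,1)=\varphi,\qquad F(\cdot,0)\text{ constant}.$$
By uniform continuity, fix $\eta\in(0,1]$ such that changing the edge coordinate and the second argument by at most $\eta$ changes every entry of $F$ by less than $1/C$.

**The policy.** Put $\Delta=T^{-3/8}$. Stage 0 is a round robin giving each user a *coarse estimate* with error below $\eta\Delta/4$. It costs $O(T^{3/4}\ln T)$. For $r\ge1$, stage $r$ has length and parameters
$$n_r=16^{r-1}\lceil T^{3/4}\rceil,\qquad\varepsilon_r=n_r^{-1/4},\qquad\Delta_r=\min\{\Delta,K\sqrt{\ln T/n_r}\},$$
where $K$ is a large constant. Every stage that begins has $n_r\le16T$, so $\Delta/\varepsilon_r\le2T^{-1/8}$.

If $\Delta_r=\Delta$, as happens for $r=1$, the *fine estimate* is the coarse one. Otherwise it consists of the user's empirical means from stage $r-1$, with arbitrary values for unsampled channels.

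Assign to the slots of stage $r$ fixed points $z_t\in\Theta$ with the following property. For every intersection of at most $2D$ half-spaces, the fraction of these points in it differs from its relative volume in $\Theta$ by at most $\varepsilon_r$. Such points exist by the Vapnik–Chervonenkis theorem [15], since $n$ independent uniform points have discrepancy $O(\sqrt{\ln n/n})$ for this class with positive probability.

In slot $t$ put
$$y=(1-\varepsilon_r)\theta+\varepsilon_rz_t.$$
User $j$ computes $\hat y$ and $\tilde y$ by substituting its coarse and fine estimates for $\theta$. Let $d_1\le d_2$ denote the two smallest distances to the hyperplanes. Both are 1-Lipschitz. Write $[s]$ and $\langle s\rangle$ for $s$ clipped to $[0,1]$ and $[-1,1]$, respectively, and set
$$\tau(y)=[d_2(y)/\Delta-3],\qquad\lambda(y)=[d_2(y)/\Delta-5].$$

> **Algorithm 2:** choice of user $j$ in a slot of stage $r$
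>
> Select $\xi\in\Gamma$ by the first applicable step.
>
> **Step 1.** If $d_2(\hat y)\le2\Delta$, take any $\xi$.
>
> **Step 2.** If $d_1(\hat y)\ge\Delta$, take the cell of $\hat y$.
>
> **Step 3.** Project $\hat y$ onto the nearest hyperplane $\{f=0\}$, and take the edge of the facet reached. If it is a joint wall and $j$ is a mover, use the coordinate
> $$(1-\lambda(\hat y))f(\hat y)/\Delta+\lambda(\hat y)\langle f(\tilde y)/\Delta_r\rangle.$$
> Otherwise use $f(\hat y)/\Delta$.
>
> Play a channel of largest probability in $F_j(\xi,\tau(\hat y))$.

**Accuracy of the fine estimates.** We claim that whenever $y$ is within $2\Delta$ of a joint wall, each mover of that wall has
$$|f(\tilde y)-f(y)|<\eta\Delta_r/4. \tag{2}$$
This is immediate if $\Delta_r=\Delta$. Otherwise $r\ge2$. Let $Q$ be either adjacent cell, fix a ball $B(q,\varrho)\subset Q$, and put
$$V=(1-\varepsilon_r)y+\varepsilon_rB(q,\varrho/2).$$
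Since $(1-\varepsilon_r)^2\ge1-2\varepsilon_r=1-\varepsilon_{r-1}$, convexity gives $V\subset(1-\varepsilon_{r-1})\theta+\varepsilon_{r-1}\Theta$. The set $V$ contains a cube of side $\Omega(\varepsilon_r)$. So a constant fraction of the slots of stage $r-1$ had their perturbed parameter in $V$.

Take $y'\in\overline Q$ within $2\Delta$ of $y$. Then $(1-\varepsilon_r)y'+\varepsilon_rB(q,\varrho)\subset Q$. Every point of $V$ therefore lies in $Q$, at distance at least $\varepsilon_r\varrho/2-2\Delta>5\Delta$ from all hyperplanes. In those slots, coarse accuracy alone ensures that everybody used Step 2 with $\tau=1$ and played $a(Q)$.

Each mover thus has $\Omega(n_r)$ samples of each of its two channels. By visibility, $f$ depends only on these channels. The choices in a stage are determined by data from earlier stages, so Bernstein's inequality applies conditionally. Outside probability $T^{-2}$, it bounds the error of a mean of $n\ge\ln T$ samples by $O(\sqrt{\ln T/n})$. This proves (2) for large $K$.

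**No collisions.** We exhibit one point $P\in X$ such that every user's vector $F_j(\xi,\tau(\hat y))$ differs from $P_j$ by less than $1/C$ in each entry. Its largest entry is at least $1/C$, so the chosen channel lies in the support of $P_j$. These supports are disjoint.

Note that $\tau$ and $\lambda$ are always estimated within $\eta/4$. There are three cases.

*Case 1: $d_2(y)\le5\Delta/2$.* Every user has $\tau(\hat y)=0$. Take $P=F(\cdot,0)$.

*Case 2: $d_2(y)>5\Delta/2$ and $d_1(y)\ge2\Delta$.* Every user selects the cell $Q$ of $y$. Take $P=F(Q,\tau(y))$.

*Case 3: $d_2(y)>5\Delta/2$ and $d_1(y)<2\Delta$.* The ball $B(y,5\Delta/2)$ meets exactly one hyperplane. It determines an edge of $\Gamma$ that contains every user's $\xi$. As $y\in\Theta$, this edge either is a wall or has equal labels at its ends. Take $P=F(s,\tau(y))$, where $s$ is the point of this edge with coordinate
$$s=\begin{cases}(1-\lambda(y))\langle f(y)/\Delta\rangle+\lambda(y)\langle f(y)/\Delta_r\rangle&\text{for a joint wall},\\ \langle f(y)/\Delta\rangle&\text{otherwise}.\end{cases}$$

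- A user in Step 2 has coordinate within $\eta/4$ of $s$, because $\Delta_r\le\Delta$.
- A user in Step 3 has the same accuracy if the edge is not a joint wall.
- A mover of a joint wall in Step 3 has error at most $2(\eta/4)+\eta/4<\eta$, by (2).
- A non-mover of a joint wall has error at most $\eta/4$ if $\lambda(y)=0$. If $\lambda(y)>0$, then $\tau(y)=\tau(\hat y)=1$, and its vector $\varphi_j$ is constant on the edge.

The choice of $\eta$ gives the required approximation in every case.

**Regret.** Suppose that $d_2(y)>6\Delta$ and $d_1(y)\ge\Delta_r$. Then $\tau(y)=\lambda(y)=1$. The point $P$ is the label of the cell of $y$, or lies between the two labels of a wall with one mover. The assignment played is therefore the label of a cell in $\Theta$ within $2\Delta$ of $y$. Its loss is $O(\varepsilon_r+\Delta)=O(\varepsilon_r)$.

In every other slot, $y$ is within $6\Delta$ of two hyperplanes or within $\Delta_r$ of one. For large $T$, the two hyperplanes cannot be parallel. By the choice of the $z_t$, such slots form a fraction $O(\Delta^2/\varepsilon_r^2+\Delta_r/\varepsilon_r+\varepsilon_r)$ of the full stage. Stage $r$ thus costs
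$$O\big(n_r^{3/2}T^{-3/4}+n_r^{3/4}\sqrt{\ln T}\big).$$
Summing over the stages and adding stage 0 gives $O(T^{3/4}\ln T)$. ∎

### D. Proof of the lower bounds in Theorem 2 and Corollary 1

Fix a policy in the blind model, and let $R\ge1$ bound its regret for all $\theta$. Write $r_t(\theta)$ for the expected loss in slot $t$ conditional on the seed. Each construction below has a constant $c_0\in(0,1]$ depending only on the loss. Put
$$\varepsilon=\frac{300R}{c_0T}.$$

A *test* consists of three objects:

- a segment in $\Theta$ of length $2\varepsilon$, along which one coordinate of one channel $i_*$ varies;
- a group $G$ of users;
- an event about the choices of $G$ in a slot.

We require the event's probability $p_t(\theta)$ in slot $t$, conditional on the seed, to satisfy
$$r_t\ge c_0\min\{p_t,1-p_t\}\quad\text{on the segment}. \tag{3}$$
The test is *hidden* if every assignment placing a user of $G$ on $i_*$ has loss at least $c_0$ on the segment. By (1) and Pinsker's inequality, $p_t$ is continuous on $\Theta$.

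We use at most four tests at once. Let $n=\min\{T,SR\}$ if all are hidden, and $n=T$ otherwise. For a sufficiently small constant $c_1>0$, we will contradict
$$R\le c_1T\quad\text{and}\quad R^2\sqrt n\le c_1T^2. \tag{4}$$
The failure of (4) gives $R=\Omega(T^{3/4})$, because $n\le T$. For hidden tests it also gives $R=\Omega(T^{4/5}S^{-1/5})$, because $n\le SR$. Under (4), decreasing $c_1$ makes $\varepsilon$ as small as the constructions require.

**Lemma 2.** *Assume (4). For a set of seeds of probability at least $3/8$, there is a slot $t$ such that $r_t<c_0\varepsilon/2$ at all endpoints of the tests, and no test has $p_t=1/2$ anywhere on its segment.*

*Proof.* Place $J+1$ equally spaced grid points on each segment, where $J=\lceil K_1\varepsilon\sqrt n\rceil$ and $K_1$ is a large constant. Let $\nu$ spread mass $1/2$ uniformly over the endpoints and mass $1/2$ uniformly over the grid points.

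Discard the seeds with $\sum_t\int r_t\,d\nu>8R$. By Markov's inequality they have probability at most $1/8$. If $n<T$, also discard seed values of probability below $1/(2S)$. They have total probability at most $1/2$.

Fix a remaining seed. In some slot $\int r_t\,d\nu\le8R/T$. In that slot,
$$r_t\le128R/T<c_0\varepsilon/2\ \text{ at endpoints},\qquad r_t\le64(J+1)R/T<c_0/4\ \text{ at grid points}.$$
The last inequality follows from (4) once $c_1$ is small in terms of $K_1$ and $c_0$.

At every point of a segment, $G$ samples channel $i_*$ at most $2mn/c_0$ times in conditional expectation. This is clear if $n=T$. If $n<T$, our seed has probability at least $1/(2S)$, so its conditional regret is at most $2SR=2n$ for every $\theta$. The bound then follows because the test is hidden.

By the divergence decomposition [16, Lemma 15.1], the laws of the histories of $G$ at two points $\theta,\theta'$ of the segment have divergence at most $(2Lmn/c_0)|\theta-\theta'|^2$. For large $K_1$, Pinsker's inequality shows that $p_t$ changes by at most $1/4$ between any point and the nearest grid point. If $p_t=1/2$ somewhere, (3) would give $r_t\ge c_0/4$ at a grid point, a contradiction. ∎

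In particular, (4) is impossible if a single test satisfies
$$r_t\ge c_0\varepsilon p_t\ \text{ at one endpoint},\qquad r_t\ge c_0\varepsilon(1-p_t)\ \text{ at the other}. \tag{5}$$
Indeed, Lemma 2 would put $p_t$ below $1/2$ at the first endpoint and above $1/2$ at the second, without its ever taking the value $1/2$.

**Joint walls.** Take a joint wall with labels $a,b$, a mover $j$, and a coordinate on which its equation depends. If the wall is hidden, choose them so that the coordinate belongs to a channel outside $\{a_j,b_j\}$. Centre the segment at $\theta^\circ$, let $G=\{j\}$, and let $p_t$ be the probability that $j$ plays $a_j$.

By regularity, for small $c_0$ and $\varepsilon$, every assignment other than $a,b$ has loss at least $c_0$ on the segment. Let $q_t$ be the probability that a second mover $j'$ plays $a_{j'}$. If exactly one of these two events occurs, the assignment is neither $a$ nor $b$. Conditional independence gives
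$$r_t\ge c_0\big[p_t(1-q_t)+(1-p_t)q_t\big]\ge c_0\min\{p_t,1-p_t\}. \tag{6}$$
At the endpoint on the side of $a$, every assignment other than $a$ has loss at least $c_0\varepsilon$, and likewise for $b$. This gives (5). A hidden wall yields a hidden test, so both lower bounds of Theorem 2 follow.

**Throughput loss.** For $|z|\le\varepsilon$, take
$$\theta_1=(0.5+z,\,0.1),\qquad\theta_2=(0.7,\,0.7),\qquad\theta_3=(0.1,\,0.5).$$
Give $M-1$ further channels the parameter $(0.9,0.1)$, another $N-1$ the parameter $(0.1,0.9)$, and the rest $(0.1,0.1)$. This is possible since $C\ge M+N+1$.

At $z=0$, an optimal assignment gives each application all the channels that it values at $0.9$. The remaining real-time user and the remaining best-effort user occupy either $(1,2)$ or $(2,3)$. For small $c_0$ and $\varepsilon$, all other assignments have loss at least $c_0$ on the segment. The first type loses $|z|$ when $z<0$, and the second loses $z$ when $z>0$.

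Let $G$ be the best-effort users, and let $p_t$ be the probability that at least one of them uses channel 2. Let $q_t$ be the probability that no real-time user does. Both events hold for the first type and neither holds for the second. Hence (6) and (5) hold. Neither type puts a best-effort user on channel 1, so the test is hidden. This gives $R=\Omega(\Phi(T,S))$. ∎

### E. Proof of Theorem 3

The upper bound is Theorem 1. For the lower bound, take a collision-free policy, keep the notation of Appendix D, and assume (4) with $n=\min\{T,SR\}$. We treat real-time users; for best-effort users, replace $\beta$ by $\mu$.

Consider the square of parameters
$$(\beta_1,\beta_2,\beta_3,\beta_4)=(0.8+x,\ 0.8,\ 0.6+y,\ 0.6),\qquad|x|,|y|\le\varepsilon.$$
All other coordinates are fixed, with the remaining availabilities distinct and at most $0.4$. At the centre there are exactly four optimal assignments. In each, users 1 and 2 occupy channels $\{1,2\}$, and users 3 and 4 occupy $\{3,4\}$. For small $c_0$ and $\varepsilon$, all other assignments have loss at least $c_0$ on the square.

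Conditional on the seed, let $p_t$ be the probability that user 1 plays channel 1, and $p'_t$ the probability that user 3 plays channel 3. The argument for (6), applied to each pair of users, shows that both satisfy (3).

Along the sides $x=\pm\varepsilon$ only channel 3 varies, so $p_t$ gives hidden tests with $G=\{1\}$. Along the sides $y=\pm\varepsilon$ only channel 1 varies, so $p'_t$ gives hidden tests with $G=\{3\}$.

Apply Lemma 2 to these four tests. At a corner, any assignment in which user 1 or user 3 misses its rank-optimal channel has loss at least $c_0\varepsilon$. So in the slot supplied by the lemma, $p_t-1/2$ has the sign of $x$ at the corners, and $p'_t-1/2$ has the sign of $y$. The lemma extends these signs along the sides $x=\pm\varepsilon$ and $y=\pm\varepsilon$, respectively.

The Poincaré–Miranda theorem [17] states that two continuous functions on a square with these boundary signs have a common zero. Hence some parameter in the square has
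$$p_t=p'_t=1/2.$$
At this parameter, users 1 and 3 each have two channels of probability at least $1/(2C)$, and every other user has at least one. This gives $m+2$ user–channel pairs but only $m+1$ channels. Two different users must share one of these channels. By conditional independence, they collide with probability at least $1/(4C^2)$.

This parameter depends on the seed, so we pass to a fixed net. By (1) and Pinsker's inequality, the square has a net of $O(1+\varepsilon^2T)$ points such that moving to the nearest net point changes any probability, given the seed, by at most $1/(8C^2)$. For seeds of total probability at least $3/8$, some net point therefore has conditional collision probability at least $1/(8C^2)$.

The unconditional collision probabilities at the net points thus sum to at least $3/(64C^2)$. Since the policy is collision-free, the same sum is $O(1/T+\varepsilon^2)$. This is a contradiction for large $T$ and small $c_1$. Hence (4) fails, and $R=\Omega(\Phi(T,S))$. ∎
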